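\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}

\title{On Concave Quantiles \\ in Sequential Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

This note gives a short proof of the main result of \citet[hereafter BP]{BP} on the sequential screening model of \citet[hereafter ES]{ES}. Suppose that the conditional valuation distributions share one support and are strictly ordered by the signal, and that the signal equals the expected valuation. BP prove that ES's two regularity conditions on these distributions then hold exactly when the valuation is the signal plus independent, mean-zero, full-support noise. Our proof looks at quantiles. Regularity makes each quantile of the valuation a concave function of the signal. The average of these functions is linear, so each of them is a line, and regularity forces the lines to be parallel. Quantiles also give a three-sentence proof of BP's result that the common support cannot be bounded below, using only one of the two conditions.

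The model is that of BP. An agent's signal, or type, $v$ has distribution $F$ on $[\underline v,\bar v]$. The density $f$ is continuous on this interval and positive on its interior $T$. Given $v$, the valuation $V$ has distribution $H_v$ on an interval $I=(\underline V,\bar V)$, which may be unbounded and does not depend on $v$. Throughout, we assume that each $H_v$ has a finite mean and a continuous, positive density $h_v$ on $I$, and that for each $V\in I$ the derivative $\partial H_v(V)/\partial v$ exists, is strictly negative, and is continuous in $v$.\footnote{BP also require $|\partial H_v(V)/\partial v|$ to be dominated by an integrable function of $V$. We do not need this.} Write
\[
    \gamma(v,V)=-\frac{\partial H_v(V)/\partial v}{h_v(V)}>0 .
\]
In BP's numbering, the regularity conditions are as follows.
\begin{itemize}
    \item[A0.] The hazard rate $f/(1-F)$ is weakly increasing on $T$.
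    \item[A1.] For each $v$, the function $\gamma(v,\cdot)$ is weakly decreasing on $I$.
    \item[A2.] For each $V$, the function $\gamma(\cdot,V)$ is weakly decreasing on $T$.
\end{itemize}

BP prove three propositions, and we keep their order. The first concerns \emph{type transformations}: continuously differentiable bijections from $[\underline v,\bar v]$ onto another compact interval, with positive derivative on $T$. It is not used in the rest of the note.

\begin{prop}[Relabeling]\label{p:relabel}
Condition A0 holds after the type transformation $\phi=F$.
\end{prop}

BP's hypothesis that $(1-F)/f$ is integrable can therefore be dropped.\footnote{In the October 2024 version, BP take $\phi'=(1-F)/f$. The transformed hazard rate at $\phi(v)$ is then $[f(v)/(1-F(v))]^2$ rather than the stated constant, so a different choice of $\phi$ is needed.}

For the other two propositions, let $u(v,s)=H_v^{-1}(s)$ be the $s$-quantile of the valuation, where $0<s<1$. The function $u$ is strictly increasing in each argument, and $u(v,\cdot)$ maps $(0,1)$ continuously onto $I$. Implicit differentiation of $H_v(u(v,s))=s$ gives the slope $\partial u/\partial v=\gamma(v,u)$. In integrated form,
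\begin{equation}\label{eq:slope}
    u(w,s)-u(v,s)=\int_v^w \gamma\bigl(t,u(t,s)\bigr)\de t .
\end{equation}
The representation $u$ and the formula for its slope are taken from ES.\footnote{ES use $s=H_v(V)$ as the part of the agent's information that is orthogonal to $v$. For smooth $u$, they restate A1 as $u_{12}\le 0$ and A2 as $u_{11}/u_1\le u_{12}/u_2$, so the concavity of $u$ in $v$ is implicit in their paper. The ratio $\gamma$ is the informativeness measure used by \citet{CL}, up to sign convention, and the impulse response of \citet{PST}.} If $H$ is continuously differentiable jointly in $(v,V)$, then \eqref{eq:slope} is immediate from the implicit function theorem. The model assumes smoothness only in each variable separately, so Appendix~\ref{a:slope} checks that \eqref{eq:slope} still holds under A1.

By \eqref{eq:slope}, condition A1 makes a low quantile respond to the signal at least as much as a high one. A common lower bound leaves the lowest quantiles no room to do so.

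\begin{prop}[No lower bound]\label{p:bound}
If A1 holds, then $\underline V=-\infty$.
\end{prop}

BP draw this conclusion from A1 and A2 together. Condition A2 alone does not suffice: in their example $H_v(V)=V^v$, with $I=(0,1)$ and $\underline v>0$, the ratio $\gamma(v,V)=-(V\log V)/v$ is decreasing in $v$.

We come to BP's main result.

\begin{prop}[Additive noise]\label{p:main}
Let $\E[V\mid v]=v$ for every type $v$. Then the following are equivalent:
\begin{itemize}
    \item[(i)] A1 and A2 hold;
    \item[(ii)] $V-v$ is independent of $v$, has mean zero, and has support $\R$.
\end{itemize}
\end{prop}

BP's proof has three analytic steps. They differentiate the conditional mean under the integral sign to get $\E[\gamma(v,V)\mid v]=1$. They then prove a strict stochastic dominance inequality, by a layer cake computation, to get $\gamma\equiv1$. Last, they solve the resulting differential equation for $H$ by the chain rule in two variables. Here \eqref{eq:slope} takes the place of that chain rule, and it is the only calculus we need. Concavity replaces both the differentiation of the mean and the strict inequality, and the additive form is read directly from the quantiles. We retain BP's idea of using the normalization to turn a monotone comparison into an equality, as well as their closing observation that a common support must be invariant under translation.

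\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:relabel}}

The map $F$ is a type transformation because $F'=f$ is continuous, and positive on $T$. The new type $w=F(v)$ is uniform on $[0,1]$, so its hazard rate $1/(1-w)$ is increasing. \qed

\subsection{Proof of Proposition~\ref{p:bound}}

Take $v<w$ in $T$. The gap $u(w,s)-u(v,s)$ is positive and, by \eqref{eq:slope} and A1, weakly decreasing in $s$, so it does not tend to zero as $s\downarrow0$. Both quantiles tend to $\underline V$, so $\underline V$ cannot be finite. \qed

\subsection{The slope of a quantile}\label{a:slope}

This subsection can be skipped if $H$ is jointly continuously differentiable.

\begin{lem}
Under A1, formula \eqref{eq:slope} holds for all $v<w$ in $T$ and all $s\in(0,1)$.
\end{lem}

\begin{proof}
Let $J\subset(0,1)$ be a compact interval. We integrate the positive function $-\partial H_t(V)/\partial t=\gamma(t,V)h_t(V)$ over $\{(t,V): v<t<w,\ H_t(V)\in J\}$ in both orders, substituting $s=H_t(V)$ in the inner integral each time.\footnote{Being separately continuous, $H$ is jointly Borel measurable. So are its partial derivatives, as limits of difference quotients, and so is $u$, since $u(t,s)<V$ exactly when $s<H_t(V)$.} By Tonelli's theorem,
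\[
    \int_v^w\!\int_J \gamma\bigl(t,u(t,s)\bigr)\de s\de t
    =\int_I\int_J \mathbf 1\{H_w(V)<s<H_v(V)\}\de s\de V .
\]
The condition in braces says that $u(v,s)<V<u(w,s)$. Hence the two sides of \eqref{eq:slope} have the same finite integral over every $J$, and they agree for almost every $s$. The left side is continuous in $s$ and the right side is monotone by A1, so they agree for every $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

Assume (ii), and let $G$ be the distribution function of $V-v$. Then $H_v(V)=G(V-v)$, so $\gamma\equiv1$ and (i) holds.\footnote{Independence gives $H_v=G(\cdot-v)$ for almost every $v$. Thus $G$ is continuous, and the identity extends to every $v$ by continuity.} Now assume (i). All types below lie in $T$.

\emph{The quantiles are lines.} Since $u(t,s)$ increases with $t$, conditions A1 and A2 make the integrand in \eqref{eq:slope} weakly decreasing in $t$. So $u(\cdot,s)$ is concave: for all types $v,w$ and all $\lambda\in[0,1]$,
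\[
    u\bigl(\lambda v+(1-\lambda)w,\,s\bigr)\ \ge\ \lambda u(v,s)+(1-\lambda)u(w,s).
\]
The two sides are continuous in $s$, and they have the same integral because $\int_0^1u(t,s)\de s=\E[V\mid t]=t$. Hence they are equal for every $s$, and we can write
\[
    u(v,s)=a(s)+c(s)\,v .
\]

\emph{The lines are parallel.} The integrand in \eqref{eq:slope} is monotone in $t$ and has average $c(s)$ over every subinterval of $T$, so it equals $c(s)$ throughout $T$. That is,
\[
    \gamma(v,V)=c\bigl(H_v(V)\bigr)\qquad\text{for all } v\in T,\ V\in I .
\]
Raising $V$ raises $H_v(V)$, so A1 makes $c$ weakly decreasing on $(0,1)$. Raising $v$ lowers $H_v(V)$, so A2 makes $c$ weakly increasing on each of the open intervals $\{H_v(V):v\in T\}$. These intervals cover $(0,1)$ as $V$ ranges over $I$. Thus $c$ is locally constant, and hence constant.

Integrating $u(v,s)=a(s)+cv$ over $s$ now gives $v=\int_0^1a(s)\de s+cv$ for all $v$, so $c=1$ and $a$ has integral zero. Conditional on any $v$, the noise $V-v$ therefore has the same quantile function $a$. It is independent of $v$ and has mean zero. Finally, the range of $a$ equals $I-v$ for every $v$, which is possible only if $I=\R$. This proves (ii). \qed

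\end{document}
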